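# A Size-Free Square-Root Law for Inventory in Flexible Production Networks with Independent Risks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much inventory a firm with a given process flexibility design needs when demands and capacities are random. Avoiding shortage requires exponentially many cut constraints to hold together. We show that it suffices to protect each cut separately, with a safety factor that does not grow with the network. Suppose that risks are independent and sub-Gaussian, and that some baseline production plan leaves a buffer of \(z\) times the pooled risk scale around every set of plants and products. Then, for every design, the expected shortage per node is exponentially small in \(z\). Conversely, for normal demands and fixed capacities, every allocation with expected shortage \(\delta\) admits such a plan with \(z=1/3\) after \(2\delta\) units of inventory are added. The exponential rate is optimal up to constants. To make any shortage unlikely in a network with \(n\) nodes, a factor of order \(\log n\) is sufficient and, in the worst case, necessary. We extend the expected-shortage guarantee to complete plant failures when risks are bounded, nodes have comparable sizes, and each node's flow is spread over many links.

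**Keywords:** process flexibility, inventory, risk pooling, plant disruption, robust optimization, isoperimetry

## 1 Introduction

Floods, earthquakes and sudden changes in demand have repeatedly left manufacturers unable to serve their customers. Two common defenses are to hold inventory and to equip plants to make several products. The two interact: stock of one product releases capacity for a second product, which may in turn release capacity for a third.

Simchi-Levi, Wang and Wei (2015), henceforth SWW, ask how much inventory a given flexibility design requires and where it should be held. They analyze a worst-case model whose uncertainty sets are intended to imitate a probability distribution. They examine the underlying stochastic model numerically, and they show that its version with a constraint on the probability of shortage is nonconvex. In this paper, we derive a deterministic model that provably bounds the stochastic model from both sides, for every design, when demands are normal and capacities are fixed. The upper bound holds much more generally.

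### 1.1 Safety Stock Rules

For a single product, a buffer of \(z\) standard deviations gives a service level that depends only on \(z\). For fully pooled products, the same rule applies to total demand, so the buffer grows like the square root of the number of products (Eppen 1979).

Under partial flexibility, any of the \(2^N\) subsets of the \(N\) products may become a bottleneck. One can apply the square-root rule to each subset, but the bottleneck is selected after demand is observed. A union bound then asks for \(z\) of order \(\sqrt N\), which erases the benefit of pooling. The question is whether a safety factor of ordinary size can protect all subsets at once.

### 1.2 Overview and Summary of Results

**The margin model.** In §2 the firm chooses inventory together with a baseline production plan. The buffer of a set of plants and products is its unused supply plus the baseline flow crossing its boundary. The plan has margin \(z\) if every buffer is at least \(z\) times the pooled risk scale of the set.

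**A size-free law.** In §3 we prove that, under independent sub-Gaussian risks, margin \(z\) makes the expected shortage per node exponentially small in \(z\). No assumption is made on degrees, symmetry, or the sizes of plants and products. For normal demands and fixed capacities, a constant margin is also necessary, up to twice the shortage allowance in added inventory. One linear program, evaluated at two safety factors, therefore brackets the optimal inventory. We show that the exponential rate is sharp. We also show that the baseline plan is essential: applying the square-root rule to product subsets alone can fail badly.

**Plant disruptions.** In §4 we allow plants to fail completely. We assume bounded independent risks, nodes of comparable size, and a plan that spreads each node's flow over many links. For regular designs with balanced plant loads, this gives a connectivity condition under which an explicit allocation nearly attains the inventory level of full flexibility.

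The constants are large and have not been optimized. The two-sided bound compares safety factors; it does not bound the ratio of inventory levels.

### 1.3 Related Literature

Jordan and Graves (1995) proposed judging a design by its single most vulnerable product subset. Later guarantees concern chains (Wang and Zhang 2015), expanders (Chou et al. 2011), and specially constructed probabilistic expanders (Chen et al. 2015, 2019). Li et al. (2026) show that random regular graphs attain the asymptotically smallest degree for a given loss. These papers identify good designs, and we do not improve their degree bounds. Our results apply to the design that the firm already has. In the worst-case setting, general designs are analyzed by Simchi-Levi and Wei (2015) and SWW.

In robust optimization, an ellipsoid of radius \(z\) protects one linear constraint up to probability \(e^{-z^2/2}\) (Ben-Tal and Nemirovski 2000). Prékopa and Boros (1991) bound the probability that all cut constraints of a random flow problem hold. Once our margin model is formulated, the tree decompositions of Räcke (2002) and a union bound give a guarantee with \(z\) polylogarithmic in the network size. Our expected-shortage bound removes the dependence on size, and our probability bound finds its correct order.

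Mathematically, we maximize a random sum over a set minus the boundary of that set. Square-root boundary growth is the critical case of the argument of Imry and Ma (1975). Sharp estimates for the plane are due to Leighton and Shor (1989) and Ding and Wirth (2023). We treat the critical case on arbitrary weighted graphs.

Our main tool is a Sobolev inequality for singular values. Its proof combines a covering argument in the tradition of Rozenblum (1972) with the angular localization of Lee et al. (2014). Bourgain and Gromov (1989) prove related estimates in Euclidean space. Other borrowed tools are credited where they are used.

## 2 Model

Let \(I\) be a set of \(M\) plants and \(J\) a set of \(N\) products. Put \(V=I\cup J\) and \(n=M+N\). A design is a set of links \(\mathcal F\subseteq I\times J\). For \(A\subseteq J\), let \(P(A)\) be the set of plants linked to \(A\).

We write \(f(U)=\sum_{v\in U}f_v\) and \(x(B,A)=\sum_{i\in B,j\in A}x_{ij}\). The Euclidean norm is \(|\cdot|\). The symbol \(\Lambda\) denotes a positive absolute constant that may change between statements.

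### 2.1 Shortage Function

The firm chooses inventory \(s\ge0\). It then observes capacities \(C_i\ge0\) and demands \(D_j\), with means \(c_i\) and \(\mu_j\). Its shortage \(\Pi(s)\) is the minimum of \(l(J)\) over lost sales \(l\ge0\) and production \(X\ge0\) on \(\mathcal F\), subject to

\[
X(I,j)+l_j\ge D_j-s_j,\qquad X(i,J)\le C_i .
\]

By max-flow min-cut duality (SWW, Lemma 2),

\[
\Pi(s)=\max_{A\subseteq J}\,[D(A)-s(A)-C(P(A))]. \tag{1}
\]

Define the adverse deviations \(\xi_j=D_j-\mu_j\) and \(\xi_i=c_i-C_i\).

**Assumption 1.** The variables \(\xi_v\) are independent, and \(\mathbb E e^{t\xi_v}\le e^{t^2\sigma_v^2/2}\) for all real \(t\), where \(\sigma_v\ge0\).

The pooled risk scale of \(U\subseteq V\) is \(\sigma_U=(\sum_{v\in U}\sigma_v^2)^{1/2}\). The root-mean-square scale is \(\bar\sigma=\sigma_V/\sqrt n\).

A *normal system* has fixed capacities, so \(\sigma_i=0\), and independent normal demands with standard deviations \(\sigma_j\). Negative demand requires no production, and (1) remains valid.

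### 2.2 Margin Model for Inventory Decision

**Definition 1.** A *baseline plan* for \(s\) is a vector \(x\ge0\) on \(\mathcal F\) whose reserves

\[
r_i=c_i-x(i,J),\qquad r_j=s_j+x(I,j)-\mu_j
\]

are nonnegative. For \(U=A\cup B\), with \(A\subseteq J\) and \(B\subseteq I\), its *buffer* is

\[
\operatorname{buf}(U)=r(U)+x(B,J\setminus A)+x(I\setminus B,A).
\]

The plan has *margin* \(z\) if \(\operatorname{buf}(U)\ge z\sigma_U\) for every \(U\subseteq V\).

A link thus counts as protection only to the extent that the baseline plan uses it. The resulting inventory problem is

\[
\text{Problem-MM:}\qquad R(z)=\min\{s(J): s\ge0\text{ has a baseline plan of margin }z\}.
\]

Like the formulation of SWW, this is a linear program with exponentially many constraints.

Substituting the reserves into Definition 1 gives

\[
\operatorname{buf}(A\cup P(A))=s(A)+c(P(A))-\mu(A). \tag{2}
\]

Together with (1), this yields

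\[
\Pi(s)\le\max_{U\subseteq V}\,[\xi(U)-\operatorname{buf}(U)]. \tag{3}
\]

## 3 Analysis for Arbitrary Designs

### 3.1 Service Guaranteed by a Margin

Our main result is the following. Proofs are in Appendix A.

**Theorem 1.** *Suppose Assumption 1 holds and \(s\) has a baseline plan of margin \(z>0\). Then, for every design,*

\[
\text{(a)}\quad \mathbb E\Pi(s)\le\Lambda\, n\bar\sigma\, e^{-z/\Lambda},
\qquad
\text{(b)}\quad \mathbb P(\Pi(s)>0)\le2n^2\exp\!\Big(-\frac{z^2}{\Lambda\ln(en)}\Big).
\]

To explain the proof, add a root \(0\) to the network. Give each link the weight \(x_{ij}\), and join each node \(v\) to the root with weight \(r_v\). In this *buffer graph*, \(\operatorname{buf}(U)\) is the weight \(w(\partial U)\) of the edges leaving \(U\).

For any nonnegatively weighted graph on \(V\cup\{0\}\) and any vector-valued function \(u\) with \(u(0)=0\), define

\[
\operatorname{TV}(u)=\sum_{e=vv'}w_e\,|u(v)-u(v')|.
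\]

**Proposition 1.** *Suppose \(w(\partial U)\ge z\sigma_U\) for all \(U\subseteq V\), where \(z>0\). Let \(a_1\ge a_2\ge\cdots\) be the singular values of the matrix with rows \(\sigma_vu(v)\). Then*

\[
\Big(\sum_k k\,a_k^2\Big)^{1/2}\le\frac{256}{z}\operatorname{TV}(u).
\]

We apply this inequality to the correlations between the risks and the random bottleneck set. The sum of the singular values bounds the expected adverse deviation inside the bottleneck. The total variation is controlled by the bottleneck's expected buffer. No counting of subsets is needed.

### 3.2 Total Inventory Required

Any allocation that gives good service comes with a baseline plan, obtained by averaging the optimal responses.

**Theorem 2.**

*(a) Suppose demands and capacities are integrable, with any dependence, and \(\mathbb E\Pi(s)\le\delta\). Then some \(s'\ge s\) with \(s'(J)\le s(J)+2\delta\) has a baseline plan satisfying \(\operatorname{buf}(U)\ge\mathbb E[\xi(U)^+]\) for every \(U\).*

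*(b) In a normal system, if \(\mathbb P(\Pi(s)>0)\le1/4\), then \(s\) has a baseline plan of margin \(1/7\).*

Let \(\mathrm{OPT}_2(\delta)\) be the least total inventory with \(\mathbb E\Pi\le\delta\), the Type 2 service constraint. Let \(\mathrm{OPT}_1(\alpha)\) be the least total inventory with \(\mathbb P(\Pi>0)\le\alpha\), the Type 1 constraint. In a normal system, \(\mathbb E[\xi(U)^+]=\sigma_U/\sqrt{2\pi}\). Theorems 1 and 2 therefore give the following bounds.

**Corollary 1.** *For every design in a normal system, every \(\delta>0\) and every \(0<\alpha\le1/4\),*

\[
R(1/3)-2\delta\ \le\ \mathrm{OPT}_2(\delta)\ \le\ R\big(\Lambda\ln(2+n\bar\sigma/\delta)\big),
\]

\[
R(1/7)\ \le\ \mathrm{OPT}_1(\alpha)\ \le\ R\big(\Lambda\sqrt{\ln n\,\ln(n/\alpha)}\big).
\]

When the allowance is \(\delta=\varepsilon n\bar\sigma\), the safety factors in the first line depend on neither the design nor its size.

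### 3.3 Sharpness of the Safety Factor

A single product enjoys the rate \(e^{-z^2/2}\). The slower rate in Theorem 1 is unavoidable in networks.

**Theorem 3.** *For each integer \(k\ge1\) and \(0<z\le k/6\), there is a normal system with \(n\le2\cdot4^k\), unit demand variances and two products per plant, together with an allocation \(s\) having a plan of margin \(z\), such that*

\[
\mathbb E\Pi(s)\ge(k/6-z)2^k,\qquad
\mathbb P(\Pi(s)=0)\le e^{-(k/6-z)^2/2}.
\]

Taking \(k=\lceil6z\rceil+6\) gives \(\mathbb E\Pi(s)\ge2^{-6z-8}n\bar\sigma\), which matches Theorem 1(a). Taking \(z=k/12\) gives a margin of order \(\ln n\) under which shortage occurs with probability tending to one. This matches Theorem 1(b) for a fixed service level.

### 3.4 Choice of Uncertainty Sets

Suppose capacities are fixed. Consider the worst-case model of SWW with zero allowance and the ellipsoidal demand set \(\{(\mu_j+\sigma_jy_j)_j:|y|\le z\}\). By (1), its constraints are

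\[
s(A)+c(P(A))-\mu(A)\ge z\sigma_A\qquad\text{for all }A\subseteq J. \tag{4}
\]

These constraints omit the baseline plan. They suffice when every link can carry a substantial share of its plant's load.

**Proposition 2.** *Suppose Assumption 1 holds with \(\sigma_i=0\) for all plants. Suppose that, for some \(K\ge1\), a flow \(x\) satisfies \(x(i,J)=c_i\), \(x(I,j)\ge\mu_j\), and \(x_{ij}\ge c_i/K\) on every link. Then (4) implies \(\mathbb E\Pi(s)\le\Lambda n\bar\sigma e^{-z/(\Lambda K)}\).*

In particular, consider a \(K\)-regular design, in which every node has \(K\) links, with unit capacities, unit mean demands and a common scale \(\sigma\). Let \(\varphi_t=\min_{|A|=t}|P(A)|\). For \(0<\varepsilon<1\), the uniform stock

\[
s_j=\max_{1\le t\le N}\frac{z\sigma\sqrt t-(\varphi_t-t)}{t},
\qquad z=\Lambda K\ln(2/\varepsilon),
\]

has expected shortage at most \(\varepsilon N\sigma\). This is a stochastic counterpart of the closed-form inventory level of SWW.

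**Example.** Without the load condition, (4) can fail to provide service. Take a normal system with unit variances, and give each product a dedicated plant of capacity \(\mu_j\). Add one plant of capacity \(z\sqrt N/2\) that makes every product, and set \(s_j=z/(2\sqrt N)\). The arithmetic–geometric mean inequality gives (4). Yet choosing \(A=\{j:\xi_j>0\}\) in (1) gives

\[
\mathbb E\Pi(s)\ge N/\sqrt{2\pi}-z\sqrt N.
\]

The ellipsoid therefore needs a radius of order \(\sqrt N\).

## 4 Analysis for Plant Disruptions

### 4.1 Diversified Plans

Theorem 1 is weak when a plant can fail completely. A single plant has buffer \(c_i\), so the margin cannot exceed \(c_i/\sigma_i\). We now show that small sets need no margin if flows are spread over many links.

Shortage is unchanged if we replace each demand by the *net demand* \(D'_j=(D_j-s_j)^+\) and set inventory to zero. A *net plan* is a baseline plan for this modified system.

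**Theorem 4.** *Let \(b,K\ge1\) and \(z>0\). Suppose the capacities and net demands are independent, each has mean in \((0,1]\), and each is at most \(b\) times its mean. Suppose a net plan satisfies the following conditions:*

1. *Every link carries at most \(1/K\).*
2. *The total flow at every node lies in \([1/b,1]\).*
3. *\(\operatorname{buf}(U)\ge z\sqrt{|U|}\) whenever \(|U|\ge K/(2b)\).*

*Then \(\mathbb E\Pi(s)\le\Lambda bn\exp(-z/(\Lambda b^2))\).*

The theorem permits a constant failure probability at every plant and a constant coefficient of variation for every product.

### 4.2 Inventory Level, Placement and Allocation

For a \(K\)-regular design, let \(e(U)\) count the links with exactly one end in \(U\), and define

\[
\chi(\mathcal F)=\min_{U\subseteq V,\ K\le|U|\le N}\frac{e(U)}{K\sqrt{|U|}}.
\]

**Corollary 2.** *Let \(\mathcal F\) be \(K\)-regular, and let demands and capacities be independent with values in \([0,1]\). Suppose \(y\ge0\) satisfies the following conditions for some \(b\ge1\):*

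1. *\(\mathbb P(D_j>y_j)\) has the same value \(\pi\) for every product.*
2. *\(\nu_j:=\mathbb E(D_j-y_j)^+\ge1/b\) for every product.*
3. *Each plant's mean capacity is the average of \(\nu_j\) over its products.*

*Let \(0<z\le\chi(\mathcal F)\) and \(0<\gamma\le1\). Obtain \(s\) from \(y\) by adding \(z/(2b\sqrt N)\) to each product in any set of at least \(\gamma N\) products. Then*

\[
s(J)\le y(J)+z\sqrt N,\qquad
\mathbb E\Pi(s)\le\Lambda bN\exp\!\Big(-\frac{\gamma z}{\Lambda b^4}\Big).
\]

*Under any design, including full flexibility, expected shortage at most \(\delta\) requires at least \(y(J)-b\delta\) units of inventory.*

For identical products and identical plants with \(0<c_i\le\mu_j\), such a vector \(y\) always exists, with \(b=1/c_i\).

The corollary bears on all three observations of SWW. Fix \(b\) and \(\gamma\), and let the allowance be \(\varepsilon N\). First, once \(\chi(\mathcal F)\) exceeds a constant multiple of \(\ln(2/\varepsilon)\), the design needs at most \(O(\varepsilon N+\sqrt N\ln(2/\varepsilon))\) more inventory than full flexibility. Second, the stock above \(y\) may be placed on any fixed fraction of the products. Third, the base stocks \(y_j\) are equal quantiles of demand. If demands have a common mean and a common symmetric continuous shape, and \(\pi>1/2\), this nearly optimal allocation gives less base stock to more variable products.

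**Example.** Let \(2\le\ell\le L\) be powers of two. Index plants and products by \((\mathbb Z/L\mathbb Z)^2\), and let plant \(i\) make the products in \(i+\{0,\dots,\ell-1\}^2\). This *two-dimensional chain* has \(N=L^2\) and \(K=\ell^2\).

**Proposition 3.** *The two-dimensional chain satisfies \(\chi(\mathcal F)\ge\sqrt K/32\).*

Thus \(K=O(\ln^2(2/\varepsilon))\) suffices in Corollary 2, although these designs are not expanders.

The example also shows how conservative a worst-case model can be. Take \(L\ge4\), unit capacities, and uniform demands on \([1-\sqrt3\sigma,1+\sqrt3\sigma]\subseteq[0,2]\). After rescaling, Corollary 2 applies with \(y=0\), so \(O(\sqrt N\ln(2/\varepsilon))\) units suffice at this degree. The uncertainty set of SWW allows any \(N/4\) products to have maximal demand together (their Lemma 6). Split the products into four strips, each linked to at most \(N/4+\sqrt{KN}\) plants. Their model then requires at least \((\sqrt3\sigma-4\varepsilon)N-4\sqrt{KN}\) units.

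## 5 Conclusion

Under independent sub-Gaussian risks, the square-root rule extends to every flexibility design once it is applied to the cuts of a baseline plan. The safety factor needed to control expected shortage per node is logarithmic in the target and independent of network size. In normal systems, a constant margin is essentially necessary. For diversified plans with bounded risks and comparable nodes, the guarantee survives complete plant failures. Correlated risks, and complete failures among plants of very different sizes, remain outside these guarantees.

## Appendix A: Theoretical Proofs

### A.1 Proof of Proposition 1

For a scalar function, write \(\|f\|_\sigma^2=\sum_v\sigma_v^2f(v)^2\). If \(f\ge0\) and \(f(0)=0\), the cut condition and Minkowski's inequality give

\[
\operatorname{TV}(f)=\int_0^\infty w(\partial\{f>t\})\,dt
\ge z\int_0^\infty\|\mathbf 1_{\{f>t\}}\|_\sigma\,dt
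\ge z\|f\|_\sigma. \tag{5}
\]

We first treat functions with orthonormal coordinates.

**Lemma 1.** *Under the hypothesis of Proposition 1, if \(u\) takes values in \(\mathbb R^k\) and \(\sum_v\sigma_v^2u(v)u(v)^{\mathsf T}\) is the identity, then \(\operatorname{TV}(u)\ge zk/256\).*

*Proof.* Define a measure \(m\) on the unit sphere by placing mass \(\sigma_v^2|u(v)|^2\) at \(u(v)/|u(v)|\) whenever this mass is positive. The total mass is \(k\). Let \(B(\theta,\rho)\) be the closed cap of Euclidean radius \(\rho\) around \(\theta\). Directions in \(B(\theta,1)\) have inner product at least \(1/2\) with \(\theta\), so

\[
m(B(\theta,1))\le4\sum_v\sigma_v^2\langle u(v),\theta\rangle^2=4.
\]

For each atom \(\theta\), let \(\rho(\theta)\) be the largest \(\rho\in\{4^{-1},4^{-2},\dots\}\) with \(m(B(\theta,\rho))\ge\rho^2\). It exists because \(\theta\) has positive mass. For this radius,

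\[
m(B(\theta,4\rho))\le64\rho^2.
\]

This follows from the preceding bound if \(\rho=1/4\), and from maximality otherwise.

Process the atoms in nonincreasing order of radius. Select an atom unless it lies within \(4\rho_p\) of a previously selected atom \(\theta_p\) of radius \(\rho_p\). The caps \(B(\theta_p,4\rho_p)\) cover all atoms, so

\[
k\le64\sum_p\rho_p^2. \tag{6}
\]

By the selection rule, the open cones
\(\Gamma_p=\{y\ne0:|y/|y|-\theta_p|<2\rho_p\}\)
are disjoint. Define

\[
f_p(v)=\operatorname{dist}(u(v),\mathbb R^k\setminus\Gamma_p).
\]

Then \(f_p(0)=0\). Distance is 1-Lipschitz, and at most two of these functions are nonzero at the ends of any edge. Hence \(\sum_p\operatorname{TV}(f_p)\le2\operatorname{TV}(u)\).

Nonzero vectors satisfy \(\big|y/|y|-y'/|y'|\big|\le2|y-y'|/|y|\). Therefore \(f_p(v)\ge\rho_p|u(v)|/2\) whenever the direction of \(u(v)\) lies in \(B(\theta_p,\rho_p)\). It follows that

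\[
\|f_p\|_\sigma\ge\tfrac12\rho_p\,m(B(\theta_p,\rho_p))^{1/2}\ge\tfrac12\rho_p^2.
\]

By (5) and (6), \(2\operatorname{TV}(u)\ge\frac z2\sum_p\rho_p^2\ge zk/128\). ∎

*Proof of Proposition 1.* Rotate coordinates so that \(\sum_v\sigma_v^2u(v)u(v)^{\mathsf T}\) is diagonal with entries \(a_l^2\). We may assume \(a_1>0\). Let \(g_e\) be the difference of \(u\) across edge \(e\), and put

\[
Q_l=\sum_{e:g_e\ne0}w_e\frac{g_{e,l}^2}{|g_e|}.
\]

Then \(\sum_lQ_l=\operatorname{TV}(u)\).

For any set \(S\) of \(k\) indices with \(a_l>0\), Lemma 1 applies to \(\tilde u=(u_l/a_l)_{l\in S}\). By Cauchy–Schwarz,

\[
(zk/256)^2\le\operatorname{TV}(\tilde u)^2
\le\operatorname{TV}(u)\sum_{l\in S}Q_l/a_l^2.
\]

Choose \(S\) to contain the \(k\) smallest ratios \(Q_l/a_l^2\). The \(k\)th smallest ratio is then at least \((z/256)^2k/\operatorname{TV}(u)\). Since the \(a_k\) are nonincreasing, the rearrangement inequality gives

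\[
\operatorname{TV}(u)\ge\sum_{l:a_l>0}\frac{Q_l}{a_l^2}\,a_l^2
\ge\frac{(z/256)^2}{\operatorname{TV}(u)}\sum_kk\,a_k^2. \qquad\blacksquare
\]

We record two consequences for \(u\) with values in \(\mathbb R^n\). By Cauchy–Schwarz,

\[
\sum_ka_k\le\frac{256}{z}\operatorname{TV}(u)\sqrt{\ln(en)}. \tag{7}
\]

If also \(\sum_v\sigma_v^2=n\) and \(|u(v)|\le1\) for all \(v\), then for every \(0<\varepsilon\le1\),

\[
\sum_ka_k\le\frac{\varepsilon n}{2}
+\frac{256}{z}\operatorname{TV}(u)\sqrt{\ln(4e/\varepsilon^2)}. \tag{8}
\]

Indeed, \(\sum_ka_k^2\le n\), so the indices \(k\le\varepsilon^2n/4\) contribute at most \(\varepsilon n/2\). Over the remaining indices, \(\sum1/k\le\ln(4e/\varepsilon^2)\), and Cauchy–Schwarz applies again.

### A.2 Proof of Theorem 1

Call a random vector \(\zeta\in\mathbb R^n\) *standard sub-Gaussian* if \(\mathbb Ee^{\langle y,\zeta\rangle}\le e^{|y|^2/2}\) for all \(y\). For unit vectors \(\theta_1,\dots,\theta_p\) and an event \(\mathcal E\) of probability \(q>0\),

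\[
\mathbb E\big[\max_l|\langle\theta_l,\zeta\rangle|\ \big|\ \mathcal E\big]
\le\sqrt{2\ln(2p/q)}. \tag{9}
\]

Indeed, Jensen's inequality bounds the left side by \(t^{-1}\ln(2p/q)+t/2\) for every \(t>0\). This is a form of the level-one inequality (see Talagrand 1996).

**Lemma 2.** *Let \(\zeta\) be standard sub-Gaussian, and let \(h_v=\langle T_v,\zeta\rangle\) for fixed vectors \(T_v\). In a weighted graph on \(V\cup\{0\}\), let \(U^*\) maximize \(h(U)-w(\partial U)\), with a fixed tie-breaking rule. Put*

\[
u(v)=\mathbb E[\zeta\mathbf 1_{\{v\in U^*\}}],\qquad
H=\mathbb Eh(U^*)=\sum_v\langle T_v,u(v)\rangle.
\]

*Then \(|u(v)|\le1\), and the expected maximum lies in \([0,H]\). If \(H>0\) and \(W\) is at least both \(H\) and the total edge weight, then*

\[
\operatorname{TV}(u)\le H\sqrt{2\ln(2W/H)}.
\]

*Proof.* For every unit vector \(\theta\), we have \(\mathbb E\langle\theta,\zeta\rangle^2\le1\). This gives \(|u(v)|\le1\). The maximum is at most \(h(U^*)\), and it is nonnegative because \(U=\emptyset\) is allowed.

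Let \(q_e=\mathbb P(e\in\partial U^*)\). Nonnegativity of the maximum gives \(\sum_ew_eq_e\le H\). By (9), the difference of \(u\) across \(e\) has norm at most \(\psi(q_e)\), where \(\psi(q)=q\sqrt{2\ln(2/q)}\) and \(\psi(0)=0\). This function is increasing and concave on \([0,1]\). Jensen's inequality now gives \(\operatorname{TV}(u)\le W\psi(H/W)\). ∎

The next lemma is the sparse certificate of Nagamochi and Ibaraki (1992), in weighted form.

**Lemma 3.** *For a weighted graph on \(n+1\) vertices and \(\kappa>0\), there are weights \(0\le w'\le w\) of total at most \(\kappa n\) such that \(w'(\partial U)\ge\min\{\kappa,w(\partial U)\}\) for every \(U\).*

*Proof.* During a time interval of length \(\kappa\), transfer weight to \(w'\) at unit rate from each edge of a maximal spanning forest of the unexhausted edges. Recompute the forest whenever an edge is exhausted. The total rate is at most \(n\). Every cut gains weight at rate at least one until all its edges are exhausted. ∎

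*Proof of Theorem 1(a).* Put \(\zeta_v=\xi_v/\sigma_v\), with \(\zeta_v=0\) if \(\sigma_v=0\). By Assumption 1, \(\zeta\) is standard sub-Gaussian. The case \(\bar\sigma=0\) follows from (3), so rescale to \(\bar\sigma=1\). Then \(\mathbb E\Pi(s)\le\sum_v\sigma_v\le n\).

We may assume \(z\ge1\). We prove \(\mathbb E\Pi(s)\le2\eta n\), where

\[
\eta=4z\,e^{-z/1450}.
\]

This implies the theorem, and it is immediate if \(\eta\ge1\). Suppose \(\eta<1\).

Apply Lemma 3 to the buffer graph with \(\kappa=z^2/\eta\). Then add weight \(\eta\sigma_v^2\) to the root edge of each \(v\), and call the resulting weights \(w''\). These weights satisfy \(w''(\partial U)\ge z\sigma_U\). The added root weights ensure this when \(\sigma_U\ge z/\eta\), and Lemma 3 ensures it otherwise. The total weight is at most \(W=2nz^2/\eta\), and

\[
w''(\partial U)\le\operatorname{buf}(U)+\eta n.
\]

Apply Lemma 2 to \(w''\) and \(h=\xi\), and write \(H=\varepsilon n\). By (3), \(\mathbb E\Pi(s)\le(\eta+\varepsilon)n\). Moreover, \(H=\sum_v\sigma_vu(v)_v\). Thus \(\varepsilon\le1\), and \(H\) is the trace of the matrix with rows \(\sigma_vu(v)\). A trace is at most the sum of the singular values.

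Suppose \(\varepsilon>\eta\). Inequality (8) and Lemma 2 give

\[
\frac{\varepsilon n}{2}\le\frac{256}{z}\,\varepsilon n
\sqrt{2\ln\frac{4z^2}{\eta\varepsilon}}\ \sqrt{\ln\frac{4e}{\varepsilon^2}}.
\]

Hence \(z\le725\ln(11z^2/\eta^2)=z+725\ln(11/16)\), a contradiction. Therefore \(\varepsilon\le\eta\). ∎

*Proof of Theorem 1(b).* Suppose \(\mathcal E=\{\Pi(s)>0\}\) has probability \(q>0\). On \(\mathcal E\), choose \(U^*\) with \(\xi(U^*)>\operatorname{buf}(U^*)\). Almost surely \(\sigma_{U^*}>0\), so its buffer is positive. Define

\[
f=\mathbf 1_{U^*}/\operatorname{buf}(U^*),\qquad
u(v)=\mathbb E[\zeta f(v)\mid\mathcal E].
\]

In the buffer graph, \(\operatorname{TV}(f)=1\). Also \(\sum_v\sigma_vu(v)_v>1\).

For each of the at most \(n^2\) edges, choose a unit vector \(\theta_e\) in the direction of the difference of \(u\) across it. By (9),

\[
\operatorname{TV}(u)\le
\mathbb E\big[\max_e|\langle\theta_e,\zeta\rangle|\operatorname{TV}(f)\mid\mathcal E\big]
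\le\sqrt{2\ln(2n^2/q)}.
\]

Inequality (7) gives \(z^2\le2\cdot256^2\ln(en)\ln(2n^2/q)\), as required. ∎

### A.3 Proof of Theorem 2

(a) Choose optimal production \(X\) and lost sales \(l\) measurably. The realized reserves

\[
\widehat r_i=C_i-X(i,J),\qquad
\widehat r_j=s_j+l_j+X(I,j)-D_j
\]

are nonnegative. Set \(x=\mathbb EX\) and \(s'=s+2\mathbb El\). Then \(x\) is a baseline plan for \(s'\), with \(r_i=\mathbb E\widehat r_i\) and \(r_j=\mathbb E\widehat r_j+\mathbb El_j\).

For \(U=A\cup B\), summing the realized reserves gives \(D(A)-C(B)-s(A)=Y_1-Y_2\), where

\[
Y_1=l(A)+X(I\setminus B,A)\ge0,\qquad
Y_2=\widehat r(U)+X(B,J\setminus A)\ge0.
\]

Subtracting expectations yields \(\xi(U)\le Y_1+\mathbb EY_2\). Therefore

\[
\mathbb E[\xi(U)^+]\le\mathbb EY_1+\mathbb EY_2=\operatorname{buf}(U).
\]

(b) Let \(\mathcal G\) be the event that neither \(\xi\) nor \(-\xi\) causes a shortage. It is symmetric and has probability at least \(1/2\). Conditional on \(\mathcal G\), the means are unchanged and the shortage is zero. Part (a), applied to this conditional law, gives a plan for \(s\) with

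\[
\operatorname{buf}(U)\ge\tfrac12\mathbb E[\,|\xi(U)|\mid\mathcal G].
\]

If \(\sigma_U>0\), the conditional density of \(|\xi(U)|/\sigma_U\) is at most \(2\sqrt{2/\pi}<1.6\). Its conditional mean is therefore at least \(1/3.2\), and \(\operatorname{buf}(U)\ge\sigma_U/7\). ∎

### A.4 Proof of Theorem 3

We use the hierarchical diamond graphs (Berker and Ostlund 1979). The graph \(G_0\) is one edge between two terminals. The graph \(G_{k+1}\) consists of two parallel branches, each formed by joining two copies of \(G_k\) in series at a midpoint. By induction, \(G_k\) has \(4^k\) edges, \(n_k=2(4^k-1)/3\) interior vertices, and \(2^k\) edge-disjoint paths between its terminals. Call the terminals \(o\) and \(0\).

**Cut condition.** We claim that \(|\partial A|\ge\sqrt{|A|}\) whenever \(0\notin A\). By summing over components, it suffices to consider nonempty connected \(A\).

If \(o\in A\), then \(|\partial A|\ge2^k\) and \(|A|\le n_k+1\le4^k\). Otherwise, take the smallest copy \(G_{l+1}\) in the recursion whose interior contains \(A\). Then \(A\) lies in one branch and contains its midpoint. It separates the terminals of both copies of \(G_l\) in that branch. Hence \(|\partial A|\ge2^{l+1}\), while \(|A|\le2n_l+1\le4^{l+1}\).

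**The system.** Make every vertex other than \(0\) a product. For each edge between two products, create a plant of capacity \(2z\) that makes both, and plan \(z\) units on each link. For each edge between a product and \(0\), give that product \(z\) units of inventory. Let demands be independent normal with unit variance and mean equal to planned production.

Then \(n\le2\cdot4^k\). For \(A=U\cap J\), we have \(\operatorname{buf}(U)\ge z|\partial A|\ge z\sigma_U\). By (1) and (2),

\[
\Pi(s)=\max_A[\xi(A)-z|\partial A|].
\]

**Lower bound.** Let \(Z_k\) be the maximum of \(\xi(A)\) over sets \(A\) of interior vertices of \(G_k\) with \(|\partial(A\cup\{o\})|=2^k\). Thus \(Z_0=0\).

Consider one branch of \(G_{k+1}\). Let \(Z',Z''\) be the corresponding maxima in its two copies, let \(S',S''\) be their interior sums, and let \(g\) be the deviation at the midpoint. Cutting in either the first or the second copy gives the value

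\[
\max\{Z',S'+g+Z''\}=Z'+Y^+,\qquad Y=S'+g+Z''-Z'.
\]

The variable \(Y\) has mean zero and the same law as \(S''+g+Z'-Z''\). Adding the two and using \(2n_k+4\ge4^k\) gives

\[
\mathbb EY^+=\tfrac12\mathbb E|Y|
\ge\tfrac14\mathbb E|S'+S''+2g|
=\tfrac14\sqrt{2/\pi}\sqrt{2n_k+4}\ge2^k/6.
\]

There are two branches, so \(\mathbb EZ_{k+1}\ge2\mathbb EZ_k+2^{k+1}/6\). Hence \(\mathbb EZ_k\ge k2^k/6\).

Finally, \(\Pi(s)\ge Z_k+\xi_o-z2^k\), which proves the expectation bound. The function \(Z_k+\xi_o\) is \(2^k\)-Lipschitz in the independent standard normal deviations. Gaussian concentration states that an \(L\)-Lipschitz function falls at least \(t\) below its mean with probability at most \(e^{-t^2/(2L^2)}\). This proves the probability bound. ∎

### A.5 Proof of Proposition 2

The given flow is a baseline plan with zero plant reserves. Fix \(U\), let \(A=U\cap J\), and let \(B\) be the set of plants linked to both \(A\) and \(J\setminus A\).

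Each plant in \(B\) has a link crossing the boundary of \(U\), so \(\operatorname{buf}(U)\ge r(A)+c(B)/K\). On the other hand, (2) and (4) give

\[
z\sigma_U\le\operatorname{buf}(A\cup P(A))\le r(A)+c(B).
\]

The plan therefore has margin \(z/K\), and Theorem 1 applies. ∎

### A.6 Proof of Theorem 4

We first move each node's risk to its neighbors. We use the following form of the contraction principle (Ledoux and Talagrand 1991).

Let \(\eta_v\in[-b,b]\) be independent with mean zero, let \(\zeta_v\) be independent uniform signs, and let each \(\phi_v\) be 1-Lipschitz. For real functions \(f,t_v\) on a finite set,

\[
\mathbb E\max_\omega\Big[f(\omega)+\sum_v\eta_v\phi_v(t_v(\omega))\Big]
\le\mathbb E\max_\omega\Big[f(\omega)+b\sum_v\zeta_vt_v(\omega)\Big]. \tag{10}
\]

To check this, work one coordinate at a time and absorb the others into \(f\). Convexity allows \(\eta_v\) to be replaced by \(b\zeta_v\). Twice the resulting expectation is

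\[
\max_{\omega,\omega'}\big[f(\omega)+f(\omega')+b\phi_v(t_v(\omega))-b\phi_v(t_v(\omega'))\big].
\]

Bound the last difference by \(b|t_v(\omega)-t_v(\omega')|\), and remove the absolute value by exchanging \(\omega\) and \(\omega'\).

**Lemma 4.** *Under the hypotheses of Theorem 4, let \(\mathsf X\) be the symmetric \(V\times V\) matrix of planned link flows. Put \(h=2b\mathsf X\zeta\), where \(\zeta\) is a vector of independent uniform signs. Then*

\[
\mathbb E\Pi(s)\le\mathbb E\max_U[h(U)-\operatorname{buf}(U)].
\]

*Proof.* Write \(\mu'_j=\mathbb ED'_j\), \(Z_j=D'_j/\mu'_j\) and \(Z_i=C_i/c_i\). These variables \(Z_v\) are independent, lie in \([0,b]\), and have mean one. Taking \(B=P(A)\) shows that

\[
\begin{aligned}
\Pi(s)&\le\max_{A,B}\Big[\sum_{j\in A}\mu'_jZ_j-\sum_{i\in B}c_iZ_i
-2\sum_{i\notin B,\,j\in A}x_{ij}Z_iZ_j\Big]\\
&=\max_B\Big[\sum_jZ_j\Big(\mu'_j-2\sum_{i\notin B}x_{ij}Z_i\Big)^+
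-\sum_{i\in B}c_iZ_i\Big].
\end{aligned}
\]

Condition on the capacities. The positive part is a 1-Lipschitz function of \(2\sum_{i\in B}x_{ij}Z_i\). Applying (10) with \(\eta_j=Z_j-1\) gives

\[
\begin{aligned}
\mathbb E\Pi(s)
&\le\mathbb E\max_B\Big[\sum_j\Big(\mu'_j-2\sum_{i\notin B}x_{ij}Z_i\Big)^+
-\sum_{i\in B}Z_i(c_i-h_i)\Big]\\
&=\mathbb E\max_A\Big[\mu'(A)-\sum_iZ_i\min\{c_i-h_i,\,2x(i,A)\}\Big].
\end{aligned}
\]

The equality reintroduces the maximization over \(A\) and then optimizes \(B\).

Now condition on the product signs, which determine all \(h_i\). Apply (10) with \(\eta_i=Z_i-1\) and \(t_i(A)=2x(i,A)\). We obtain

\[
\mathbb E\Pi(s)\le
\mathbb E\max_{A,B}\big[h(A\cup B)+\mu'(A)-c(B)-2x(I\setminus B,A)\big].
\]

Since \(\mu'(A)=x(I,A)-r(A)\) and \(c(B)=x(B,J)+r(B)\), the deterministic terms equal \(-\operatorname{buf}(A\cup B)\). ∎

*Proof of Theorem 4.* The matrix \(\mathsf X\) is symmetric and nonnegative, with row sums at most one. Its operator norm is therefore at most one. Each row \(\mathsf X_v\) has Euclidean norm at most \(K^{-1/2}\). In the buffer graph, the total weight at each node of \(V\) is at most two.

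Apply Lemma 2 to \(h=2b\mathsf X\zeta\), and write \(H=2b\varepsilon n\). Then

\[
\mathbb E\Pi(s)\le H,\qquad
\varepsilon n=\sum_v\langle\mathsf X_v,u(v)\rangle\le n.
\]

Assume \(\varepsilon>0\). Taking \(W=2bn\) gives

\[
\operatorname{TV}(u)\le2b\varepsilon n\sqrt{2\ln(2/\varepsilon)}. \tag{11}
\]

Put \(t=\lceil K/(2b)\rceil\). Every node has at least \(K/b\) neighbors, so \(t\le n\). Also \(t\le K\). Applying the buffer condition to any \(t\) nodes gives

\[
z\le2\sqrt t\le2\sqrt K. \tag{12}
\]

Let \(\rho_v\) be the smallest radius for which the closed ball around \(u(v)\) contains the images of at least \(t\) nodes of \(V\). Fewer than \(K/(2b)\) nodes are strictly closer, and they carry less than \(1/(2b)\) of the flow at \(v\). Hence

\[
\sum_{v'}\mathsf X_{vv'}|u(v)-u(v')|\ge\rho_v/(2b),
\qquad\text{so}\qquad
\sum_v\rho_v\le4b\operatorname{TV}(u).
\]

We cluster the nodes by the rule of Mettu and Plaxton (2003), measuring distances between their images under \(u\). Process nodes in nondecreasing order of \(\rho_v\). Make \(v\) a center unless an earlier center lies within \(2\rho_v\). Then assign every node to a nearest center.

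Each node \(v\) lies within \(2\rho_v\) of its center. Distinct centers are farther apart than twice the larger of their radii. Each cluster therefore contains the ball of its center, and so has at least \(t\) nodes.

Let \(u'(v)\) be the image of the center of \(v\). Then

\[
\Delta:=\sum_v|u(v)-u'(v)|\le8b\operatorname{TV}(u),\qquad
\operatorname{TV}(u')\le\operatorname{TV}(u)+2\Delta\le17b\operatorname{TV}(u).
\]

Contract each cluster, and give it a risk scale equal to the square root of its size. The contracted graph satisfies the hypothesis of Proposition 1. The nonzero singular values \(a_k\) associated with \(u'\) on this graph equal those of the matrix with rows \(u'(v)\), because the Gram matrices agree. Using the two norm bounds on \(\mathsf X\), followed by (8) and (12), we get

\[
\varepsilon n\le\frac{\Delta}{\sqrt K}+\sum_ka_k
\le\frac{\varepsilon n}{2}
+\frac{\Lambda b}{z}\operatorname{TV}(u)\sqrt{\ln(4e/\varepsilon^2)}.
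\]

Substituting (11) gives \(z\le\Lambda b^2\ln(4e/\varepsilon^2)\). Thus \(\varepsilon\le\Lambda e^{-z/(\Lambda b^2)}\), which proves the theorem. ∎

### A.7 Proof of Corollary 2

Write \(\chi=\chi(\mathcal F)\). Taking \(|U|=K\) shows that \(\chi\le\sqrt K\le\sqrt N\). A set with \(|U|<K\) contains at most \(|U|^2/4\) links, so \(e(U)\ge K|U|/2\). Consequently,

\[
\frac{e(U)}K\ge\frac\chi2\min\Big\{\frac{|U|}{\sqrt K},\sqrt{|U|}\Big\}
\qquad\text{whenever }|U|\le N. \tag{13}
\]

Let \(S\) be the set of products receiving the extra stock \(\tau=z/(2b\sqrt N)\le1/(2b)\). Use the net plan \(x_{ij}=\nu_j/K\). Each link carries between \(1/(bK)\) and \(1/K\), and each net demand has mean at least \(1/(2b)\). The distributional assumptions and conditions 1 and 2 of Theorem 4 therefore hold with \(2b\) in place of \(b\). For \(j\in S\),

\[
r_j=\mathbb E\min\{(D_j-y_j)^+,\tau\}\ge\tau\nu_j\ge\tau/b.
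\]

We check condition 3 in three cases.

- If \(K/(4b)\le|U|\le N\), then (13) gives \(\operatorname{buf}(U)\ge z\sqrt{|U|}/(4b^{3/2})\).
- If \(|U|>N\) and \(|U\cap S|\ge\gamma N/2\), the reserves give \(\operatorname{buf}(U)\ge\gamma z\sqrt N/(4b^2)\).
- If \(|U|>N\) and \(|U\cap S|<\gamma N/2\), then \(\gamma N/2\le|V\setminus U|<N\). Applying (13) to the complement gives \(\operatorname{buf}(U)\ge\gamma z\sqrt N/(4b)\).

Since \(|U|\le2N\), every case gives \(\operatorname{buf}(U)\ge\gamma z\sqrt{|U|}/(6b^2)\). Theorem 4 proves the shortage bound. The inventory bound follows from \(|S|\tau\le z\sqrt N\).

For any design and allocation \(s'\), formula (1) gives \(\Pi(s')\ge\sum_j(D_j-s'_j)^+-C(I)\). Convexity gives \(\mathbb E(D_j-s'_j)^+\ge\nu_j-\pi(s'_j-y_j)\). Since \(c(I)=\nu(J)\),

\[
\mathbb E\Pi(s')\ge\pi\,(y(J)-s'(J)).
\]

Finally, \(\pi\ge\nu_j\ge1/b\), which proves the lower bound. ∎

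### A.8 Proof of Proposition 3

We use the translation argument of Coulhon and Saloff-Coste (1993). Let \(U=A\cup B\) with \(K\le|U|\le N\), and regard \(A\) and \(B\) as subsets of the torus. For \(q\) uniform on \(\{0,\dots,\ell-1\}^2\), put

\[
\beta=e(U)/K=\mathbb E|(B+q)\triangle A|\ge\big||A|-|B|\big|.
\]

If \(\beta\ge|U|/2\), then \(\beta\ge\ell\sqrt{|U|}/2\) and we are done. Otherwise, the smaller set \(S\) among \(A,B\) satisfies \(|U|/4\le|S|\le|U|/2\).

The function \(d(y)=|S\triangle(S+y)|\) is subadditive. For independent copies \(q,q'\), the triangle inequality gives \(\mathbb Ed(q-q')\le2\beta\).

Choose the smallest \(p\ge0\) for which \(m=2^p\ell\) satisfies \(m^2\ge2|S|\). Then \(m\) divides \(L\), and \(m\le2\sqrt{|U|}\). Using independent copies of \(q\), define

\[
Y=\sum_{l=0}^p2^l(q_l-q'_l).
\]

The sum \(\sum_l2^lq_l\) is uniform modulo \(m\). This follows by induction on \(p\), because \(q_0\) is uniform modulo two. Hence \(Y\) takes each value on the torus with probability at most \(m^{-2}\). Therefore

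\[
|S|\le2\big(|S|-|S|^2/m^2\big)\le\mathbb Ed(Y)\le2^{p+2}\beta.
\]

It follows that \(\beta\ge|S|\ell/(4m)\ge\ell\sqrt{|U|}/32\). Since \(\ell=\sqrt K\), the proposition follows. ∎
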